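# Shallow Circuits Cannot Sample from the Ising $p$-Spin Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove unconditional lower bounds on the parallel time needed to sample from the Ising mixed $p$-spin Gibbs measure. They hold at every fixed temperature, however high, and the sampler may depend on the disorder in an arbitrary way.

Our first result concerns any sampler whose output bits have total influence $n^{o(1)}$ on average. Such a sampler does no better than a product measure: its KL divergence to the Gibbs measure is at least that of the naive mean-field approximation, up to $o(n)$.

Our second result is that the output of a circuit of depth $d$ and size $\exp(n^{o(1)/d})$ has total variation distance $1-n^{-\Omega(1)}$ and normalized 2-Wasserstein distance $\Omega(1)$ from the Gibbs measure, for every fixed $d$. Our bounds also determine the parallel time of low-accuracy sampling at high temperature. With polynomial work, the optimal depth is $\Theta(\log n/\log\log n)$ for unbounded fan-in and $\Theta(\log n)$ for fan-in two.

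## 1 Introduction

A basic question about a Gibbs measure $\mu(x)\propto e^{H(x)}$ is how quickly a parallel computer can draw a sample from it. We study this question for the Ising mixed $p$-spin model on $\{\pm1\}^n$:

$$H(x)=\sum_{p=2}^P\frac{\beta_p\sqrt{p!}}{n^{(p-1)/2}}\sum_{|J|=p}G_J\prod_{j\in J}x_j+\langle h,x\rangle,\qquad \mu(x)=\frac{e^{H(x)}}{\mathcal Z}.\tag{1}$$

The disorder variables $G_J$ are independent standard Gaussians. We fix $P\ge2$ and coefficients $\beta_p\ge0$ with $\beta_P>0$, and we assume $\|h\|\le h_0\sqrt n$ for a fixed $h_0$. The case $P=2$ is the Sherrington–Kirkpatrick (SK) model.

Several parallel algorithms are known at high temperature. Lee [Lee23] obtained time $\widetilde O(\sqrt n)$, and Chen, Liu, Yin and Zhang [CLYZ25] obtained polylogarithmic time for the SK model. Anari, Das and Haqi [ADH26] gave two samplers for general $P$. One is accurate in total variation and takes time $\widetilde O(n^{1/3})$. The other has a *low-accuracy* guarantee, in the normalized Wasserstein metric, and takes polylogarithmic time.

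Oracle arguments cannot show that any of these algorithms is optimal, because one round of $O(n^P)$ queries reveals the whole instance. Lower bounds for computing local fields do not help either, because sampling can be much easier than computing. For example, $\mathsf{AC}^0$ circuits cannot compute a magnetization, yet they approximately sample every exchangeable law, including the Curie–Weiss model at any temperature [Vio12]. Moreover, the disorder is quenched, so one may study it for a long time and then build a sampler tailored to it. We therefore ask:

> *How much parallel time does sampling from the $p$-spin model require, if the sampler can be designed after seeing the disorder?*

We model a **sampler** as a map $f:\{\pm1\}^N\to\{\pm1\}^n$, with $N$ arbitrary. Its output law $\nu_f$ is the law of $f(u)$ for uniform $u$. Its **influence** is

$$\operatorname{Inf}(f)=\frac1n\sum_{i=1}^n\sum_{a=1}^N\mathbb P\big[f_i(u)\ne f_i(u^{\oplus a})\big],$$

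where $u^{\oplus a}$ is $u$ with bit $a$ flipped. Shallow circuits have small influence.

### 1.1 Our Contributions

Our main theorem identifies how well a sampler of small influence can approximate $\mu$.

**Theorem 1 (Mean-Field Barrier, Informal Version of Theorem 6).** *For every $\varepsilon>0$ there is $c>0$ such that, with probability $1-e^{-\Omega(n)}$ over $G$, every sampler with $\operatorname{Inf}(f)\le n^c$ satisfies*

$$D_{\mathsf{KL}}(\nu_f\,\|\,\mu)\ \ge\ \min_{\pi\text{ product}}D_{\mathsf{KL}}(\pi\,\|\,\mu)-\varepsilon n.$$

This is sharp, since product measures can be approximated in constant depth. When $h=0$ and the temperature is high enough, the best product measure is uniform. A shallow circuit then gains essentially nothing over returning its random bits unchanged.

The minimum in Theorem 1 is $\Omega(n)$ at every temperature. This gives lower bounds in both accuracy regimes of [ADH26].

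**Theorem 2 (Parallel Time, Informal Version of Theorems 11 and 13).** *There are $c,\varepsilon_0>0$ such that the following holds with high probability over $G$. Suppose a circuit samples $\mu$ with total variation error below $1-n^{-c}$, or with normalized Wasserstein error below $\varepsilon_0$.*

- *If it has unbounded fan-in and depth $d\ge2$, its size is $\exp(\Omega(n^{c/(d-1)}))$. At polynomial size, its depth is $\Omega(\log n/\log\log n)$.*
- *If it has fan-in two, its depth is $\Omega(\log n)$.*

*At high temperature with $h=0$, both depth bounds are attained for every fixed Wasserstein accuracy, and constant depth suffices if majority gates are allowed. For the SK model this holds in the entire high-temperature phase.*

Unbounded fan-in depth corresponds to time on a CRCW PRAM [SV84]. Thus $\Theta(\log n/\log\log n)$ is the parallel time of low-accuracy sampling with polynomially many processors. The upper bounds are an implementation of a known algorithm, and our contribution is the lower bounds. We do not claim a matching upper bound in total variation.

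### 1.2 Related Work

**Sampling from mean-field spin glasses.** Glauber dynamics mixes optimally at high temperature [AJK+24, Wan26]. Algorithmic Stochastic Localization (ASL) gives Wasserstein guarantees [EMS22, Cel24, EMS25]. For the SK model, total variation samplers now cover the whole high-temperature phase [LSS26, DHMR26].

The known obstructions concern algorithms that take the disorder as input and depend on it stably. They apply to sampling at low temperature [EMS25], to optimization by shallow circuits [GJW21], and to sampling perceptron solutions [EG24]. They do not constrain a circuit with the disorder built in. Al-Ghattas and Gamarnik [AG26] prove a result closer in spirit to Theorem 1: shallow quantum circuits do not improve on the product-state energy of quantum spin glasses. Oracle lower bounds for other parallel sampling problems appear in [AGR24, KW26, Dog26].

**The complexity of distributions.** Viola [Vio12] began the systematic study of sampling by shallow circuits. Many spin systems on trees and sparse graphs have shallow or local samplers [MMS20, FYYZ26].

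Lower bounds against $\mathsf{AC}^0$ are known for good codes [LV12, BIL12] and for distributions built from extractors [Vio14]. Like Lovett and Viola [LV12], we use only the low sensitivity of circuits. Their argument needs a well-separated support, whereas $\mu$ has full support. The extractor argument needs a target far from mixtures of high-entropy product measures, whereas the SK measure is such a mixture by the Hubbard–Stratonovich transform. We know of no earlier $\mathsf{AC}^0$ lower bound for sampling a fixed high-temperature spin glass.

### 1.3 Overview of Our Techniques

**Energy along a martingale.** Write the input bits as the signs of a Brownian motion at time one, and reveal the path gradually. The conditional mean $m$ of the output $x$ is a martingale with an $n\times N$ diffusion matrix $\Gamma$, and

$$\mathbb EH(x)-H(\mathbb Ex)=\frac12\int\mathbb E\operatorname{Tr}\big(\Gamma^\top\nabla^2H(m)\,\Gamma\big)\,dt.$$

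Small influence makes the rows of $\Gamma$ small in $\ell_1$. If the columns are small as well, the random Hessian is nearly orthogonal to $\Gamma\Gamma^\top$. The sampler then has about the same energy as the product measure with its marginals, and no more entropy.

**Heavy columns.** The difficulty is that one input bit may move a large part of the output. The identity of such bits can depend on the input. They cannot in general be removed by fixing a few inputs, since $\mathsf{AC}^0$ contains resilient functions [AL93].

We instead condition on a faint Gaussian observation of the output. This device comes from Eldan's measure decompositions [Eld20, EM22] and from the pinning lemma [Mon08, RT12]. Here it has a cost: it destroys the independence of the inputs and adds a dense, low-rank term to $\Gamma$. A stronger observation suppresses more directions, but also creates more.

**Controlling the new directions.** We show that the Hessian remains nearly orthogonal to a sparse matrix after any low-dimensional subspace is projected out (Lemma 7). We also choose the strength of the observation log-uniformly at random, which leaves little of $\Gamma$ in that subspace (Lemma 9).

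Finally, we work backward in time over dyadic intervals. In each interval we observe the current conditional mean, so intervals already treated are unaffected. The error in an interval is a small fraction of the variance lost in the preceding ones. The information revealed grows by only a constant factor per interval, which allows polynomially large influence.

## 2 Preliminaries

### 2.1 Notation

We extend $H$ to $[-1,1]^n$ by (1). Constants may depend on $(\beta_p)$ and $h_0$, and $n$ is sufficiently large. We write $\|\cdot\|_{\mathrm{op}}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Shannon entropy is $\operatorname{Ent}$, mutual information is $\mathsf I$, and $\gamma_s=\mathcal N(0,sI_N)$. The squared normalized Wasserstein distance $W_{2,n}^2$ is the minimum of $\frac1n\mathbb E\|x-x'\|^2$ over couplings.

Let $\pi_m$ be the product measure with mean $m$, and let $\mathsf s(t)$ be the entropy of a sign with mean $t$. Since $H$ is multilinear,

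$$D_{\mathsf{KL}}(\nu\|\mu)=\ln\mathcal Z-\mathbb E_\nu H-\operatorname{Ent}(\nu),\qquad D_{\mathsf{KL}}(\pi_m\|\mu)=\ln\mathcal Z-H(m)-\sum_i\mathsf s(m_i).\tag{2}$$

We write $\Delta=\min_mD_{\mathsf{KL}}(\pi_m\|\mu)$.

### 2.2 Circuits and Influence

**Theorem 3 (Influence of Shallow Circuits [Bop97]).** *A Boolean function computed by an unbounded fan-in AND/OR/NOT circuit of size $s\ge2$ and depth $d\ge2$ has total influence at most $(C\ln s)^{d-1}$, for an absolute constant $C$.*

A circuit of fan-in two and depth $d$ has influence at most $2^d$, since each output reads at most $2^d$ inputs.

### 2.3 Stochastic Localization

We use stochastic localization [Eld13] in its filtering form; see [EM22] and [LS01, Chapters 7–8].

**Theorem 4 (Localization as Filtering).** *Let $U,X$ be random vectors with finite moments and let $Y$ be a random element. Let $B$ be a standard Brownian motion independent of $(U,X,Y)$, and put $y_r=rU+B_r$. The law of $(U,X)$ given $Y$ and $(y_q)_{q\le r}$ depends only on $(Y,y_r)$. For a Brownian motion $\widetilde B$ in the observation filtration,*

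$$dy_r=\mathbb E[U\mid Y,y_r]\,dr+d\widetilde B_r,\qquad d\,\mathbb E[X\mid Y,y_r]=\operatorname{Cov}(X,U\mid Y,y_r)\,d\widetilde B_r.$$

*Moreover, $\mathsf I(U;y_r\mid Y)\le\frac r2\mathbb E\|U\|^2$.*

**Lemma 5 (Cross-Covariance Bound).** *For square-integrable random vectors,* $\|\operatorname{Cov}(X,U)\|_F^2\le\|\operatorname{Cov}X\|_F\,\|\operatorname{Cov}U\|_F$.

*Proof.* Take two independent centered copies of $(X,U)$. The left side equals $\mathbb E[\langle X_1,X_2\rangle\langle U_1,U_2\rangle]$. Apply Cauchy–Schwarz. ∎

## 3 The Mean-Field Barrier for Low-Influence Samplers

This section proves the following theorem. It also covers reweightings of the output law, which we need for the total variation bound.

**Theorem 6 (Mean-Field Barrier).** *For every $\varepsilon\in(0,1]$ there is $c=\Omega(\varepsilon^4)$ such that the following holds with probability $1-e^{-\Omega(n)}$ over $G$. Let $f$ be any sampler with $\operatorname{Inf}(f)\le n^c$, and let $\nu$ be any probability measure with $\nu\le n^c\nu_f$ pointwise. Then $x\sim\nu$ can be coupled with a random element $Y$ so that*

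$$\mathsf I(x;Y)\le n^{1/3},\qquad\big|\mathbb EH(x)-\mathbb EH(\mathbb E[x\mid Y])\big|\le\tfrac23\varepsilon n.\tag{3}$$

*Consequently, $D_{\mathsf{KL}}(\nu\|\mu)\ge\Delta-\varepsilon n$.*

### 3.1 Bounds on the Hessian of the Hamiltonian

For $R>0$ and an integer $b\ge1$, let $\mathcal S(R,b)$ be the set of $n\times N$ matrices whose rows have $\ell_1$ norm at most $R$ and whose columns have $\ell_1$ norm at most $Rb$. This set is convex. The next lemma is the only place in this section where the randomness of $G$ is used.

**Lemma 7 (Uniform Hessian Bounds).** *There is a constant $\kappa\ge1$ such that, with probability $1-e^{-\Omega(n)}$, the following hold for all $m\in[-1,1]^n$:*

$$\|\nabla^2H(m)\|_{\mathrm{op}}\le\kappa,\qquad\|\nabla H(m)\|\le\kappa\sqrt n,\tag{4}$$

*and, for all $N,R,b$, all $S\in\mathcal S(R,b)$ and all orthogonal projections $\Pi$ on $\mathbb R^N$,*

$$\big|\operatorname{Tr}\big((I-\Pi)S^\top\nabla^2H(m)S\big)\big|\le\kappa R^2\sqrt b\,\big(\sqrt{n\ln n}+\operatorname{rank}\Pi\big).\tag{5}$$

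*Proof.* By multilinearity, $\nabla^2H(m)$ is an average of matrices $A=\nabla^2H(x)$ with $x\in\{\pm1\}^n$. Fix such an $x$. For a fixed matrix $X$, Cauchy–Schwarz gives

$$\operatorname{Var}\langle A,X\rangle=\sum_p\frac{\beta_p^2p!}{n^{p-1}}\sum_{|J|=p}\Big(\sum_{i\ne j\in J}X_{ij}x_ix_j\Big)^2\le\frac{\sigma^2}n\|X\|_F^2,\tag{6}$$

where $\sigma^2=\sum_p\beta_p^2p^2(p-1)^2$. So the covariance of $A$ is dominated by that of a matrix with independent $\mathcal N(0,\sigma^2/n)$ entries. The Chevet–Gordon inequality [Gor85] then gives, for fixed $S_1,S_2$,

$$\mathbb E\|S_1^\top AS_2\|_{\mathrm{op}}\le\frac\sigma{\sqrt n}\big(\|S_1\|_{\mathrm{op}}\|S_2\|_F+\|S_1\|_F\|S_2\|_{\mathrm{op}}\big).\tag{7}$$

Taking $S_1=S_2=I$ and using Gaussian concentration, we get $\mathbb P[\|A\|_{\mathrm{op}}>4\sigma]\le e^{-2n}$. A union bound over $x$, together with $\nabla H(0)=h$, proves (4).

Call a $\{0,\pm1\}$ matrix *simple* if it has at most one nonzero entry in each row and at most $b$ in each column. The bipartite $b$-matching polytope is integral, so $S/R$ is a convex combination of simple matrices. By bilinearity, it suffices to bound

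$$|\operatorname{Tr}(S_1^\top AS_2)|+\|S_1^\top AS_2\|_{(r)}$$

for simple $S_1,S_2$. Here $r=\operatorname{rank}\Pi$, and $\|\cdot\|_{(r)}$ is the sum of the $r$ largest singular values. After deleting or adding common zero columns, we may assume $N=2n$, $r\le2n$ and $b\le n$. This leaves $e^{O(n\ln n)}$ choices of $(x,S_1,S_2,r,b)$.

A simple matrix has operator norm at most $\sqrt b$ and Frobenius norm at most $\sqrt n$. Each of the two terms above is a supremum of variables $\langle A,S_1US_2^\top\rangle$ with $\|U\|_{\mathrm{op}}\le1$. By (6), these variables have variance at most $\sigma^2b$. The first term has mean at most $\sigma\sqrt b$, and by (7) the second has mean at most $2\sigma r\sqrt b$. Each exceeds its mean by $C\sigma\sqrt{bn\ln n}$ with probability at most $e^{-C^2n\ln n/2}$. A union bound with $C$ large proves (5). ∎

For the rest of this section, fix a disorder satisfying (4) and (5).

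### 3.2 Analysis of Backward Localization

We use the parameters

$$k=(200\kappa/\varepsilon)^4,\qquad c=\frac1{100k},\qquad Q=n^c,\qquad R=Q^9,\qquad b=\lceil nQ^{-38}\rceil.$$

Fix $f$ and $\nu$ as in Theorem 6, and let $\rho(u)=\nu(f(u))/\nu_f(f(u))\le Q$. Let $(W_s)_{0\le s\le1}$ be a path in $\mathbb R^N$ whose law has density $\rho(\operatorname{sign}W_1)$ with respect to Wiener measure. Then $x=f(\operatorname{sign}W_1)$ has law $\nu$. Given $W_s$, the path on $[0,s]$ is still a Brownian bridge, independent of the later path.

**Definition 8 (States).** A *state at scale* $\tau\in(0,1]$ consists of a random element $Y$ and a vector $F=F(Z,Y)\in[-1,1]^n$, where $Z=W_{1-\tau}$, with the following properties.

- $Y$ is a function of $(W_s)_{s\ge1-\tau}$ and of randomness independent of $W$.
- $(Z,Y)$ has a density $\ell(z,y)$ with respect to $\gamma_{1-\tau}\otimes\omega$, for some measure $\omega$.
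- For each $y$, the function $\ell(\cdot,y)$ is positive and bounded, and $\ell(\cdot,y)$ and $F(\cdot,y)$ are $C^1$.

Derivatives are taken in $z$, so $\nabla F$ is an $n\times N$ matrix. For $D\ge n$ and $\Lambda>0$, the state is *$(D,\Lambda)$-bounded* if

$$\mathbb E\|\nabla F\|_F^2\le D,\qquad\mathbb E\|\nabla\ln\ell\|^2\le\Lambda D,$$

and $\nabla F=S+L+M$ for functions $S,L,M$ of $(Z,Y)$ satisfying

$$S\in\mathcal S(R,b),\qquad\mathbb E\|L\|_*\le D\sqrt{\Lambda\tau},\qquad\mathbb E\|M\|_F^2\le n/\sqrt k.$$

The main lemma doubles the scale while nearly preserving the energy. We prove it in Section 3.4.

**Lemma 9 (One Step).** *Let $(Y,F)$ be a $(D,\Lambda)$-bounded state at scale $\tau\le\frac12$, with $e^{2k}\Lambda\tau D\le\sqrt n$. Independently, draw a Brownian motion $B$ in $\mathbb R^n$ and a number $\lambda\in[\Lambda,e^k\Lambda]$ with $\ln\lambda$ uniform. Set*

$$Y'=(Y,\lambda,\lambda F+B_\lambda),\qquad F'=\mathbb E[F\mid W_{1-2\tau},Y'],\qquad V=\mathbb E\|F\|^2-\mathbb E\|F'\|^2.$$

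*Then $(Y',F')$ is a $(D',e^{2k}\Lambda)$-bounded state at scale $2\tau$, where $D'=V/\tau+2D/k+n$. Moreover,*

$$|\mathbb EH(F)-\mathbb EH(F')|\le14\kappa k^{-1/4}\tau D+\kappa\tau R^2\sqrt{bn\ln n}.$$

The influence bound is used only to construct the first state. Let $T=\lceil6\log_2Q\rceil$ and $\tau_0=2^{-T}\in[Q^{-6}/2,Q^{-6}]$.

**Lemma 10 (Initial State).** *Let $Y_0$ be constant, and let $F_0(z)=\mathbb E_gf(\operatorname{sign}(z+\sqrt{\tau_0}\,g))$ with $g\sim\gamma_1$. Then $(Y_0,F_0)$ is an $(n/\tau_0,\,Q^{62}/n)$-bounded state at scale $\tau_0$, and $\mathbb E\|x-F_0\|^2\le2n/Q$.*

*Proof.* The density is $\ell(z)=\mathbb E_g\rho(\operatorname{sign}(z+\sqrt{\tau_0}\,g))\in(0,Q]$. For any bounded function $\phi$, Bessel's inequality gives

$$\big\|\nabla\,\mathbb E_g\phi(z+\sqrt{\tau_0}\,g)\big\|^2=\tau_0^{-1}\|\mathbb E_g[g\phi]\|^2\le\tau_0^{-1}\mathbb E_g\phi^2.$$

So each row of $\nabla F_0$ has squared norm at most $1/\tau_0$. Also $\|\nabla\ell\|^2\le Q\ell/\tau_0$, and hence $\mathbb E\|\nabla\ln\ell\|^2\le Q/\tau_0$. This gives the first two bounds in Definition 8.

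Let $\varphi_s$ be the density of $\mathcal N(0,s)$. Under Wiener measure, with $u=\operatorname{sign}W_1$,

$$|\partial_aF_{0,i}(Z)|\le2\varphi_{\tau_0}(Z_a)\cdot\mathbb P[f_i(u)\ne f_i(u^{\oplus a})\mid Z].$$

The second factor does not depend on $Z_a$, and the first has mean $2\varphi_1(0)<1$. (This is the comparison between Boolean and geometric influences of [KMS12].) Passing to our measure costs a factor $Q$, so the entrywise $\ell_1$ norm of $\nabla F_0$ has mean at most $Q^2n$.

Let $M$ consist of the rows with $\ell_1$ norm above $R$. Then

$$\mathbb E\|M\|_F^2\le\frac{Q^2n}{R\tau_0}\le\frac{2n}Q\le\frac n{\sqrt k}.$$

Let $L$ consist of the columns of $\nabla F_0-M$ with $\ell_1$ norm above $Rb$. Their expected number is at most $Q^2n/(Rb)\le Q^{31}$, and each has Euclidean norm at most $\sqrt{n/\tau_0}$. So $\mathbb E\|L\|_*\le Q^{31}\sqrt{n/\tau_0}$, which is the required bound. The remainder $S$ lies in $\mathcal S(R,b)$.

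Finally, under Wiener measure, let $u,u'$ be conditionally independent copies of $\operatorname{sign}W_1$ given $Z$. Their bits differ independently with probability $\arccos(1-\tau_0)/\pi\le\sqrt{\tau_0}$. Changing one bit at a time shows that

$$\mathbb E\|f(u)-F_0\|^2=\tfrac12\mathbb E\|f(u)-f(u')\|^2\le2nQ\sqrt{\tau_0}.$$

Multiplying by $Q$ gives the last claim. ∎

### 3.3 Proof of Theorem 6

Starting from Lemma 10, apply Lemma 9 a total of $T$ times. This gives $(D_j,\Lambda_j)$-bounded states $(Y_j,F_j)$ at scales $\tau_j=2^{j-T}$, with $\Lambda_j=e^{2kj}Q^{62}/n$.

We check the hypothesis of Lemma 9 along the way. Since $62+18k\le26k$,

$$n\Lambda_T\le e^{2k}Q^{62+18k}\le e^{2k}n^{0.26}\le n^{1/3}.$$

Put $a_j=\tau_jD_j$ and $V_j=\mathbb E\|F_j\|^2-\mathbb E\|F_{j+1}\|^2\ge0$. Then $a_0=n$ and

$$a_{j+1}=2V_j+\frac4ka_j+\tau_{j+1}n.$$

The $V_j$ sum to at most $n$, the $\tau_j$ with $j<T$ sum to at most $1$, and $4/k\le1/2$. For every stage $i<T$ that has been reached, summing the recursion therefore gives

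$$\sum_{j\le i}a_j\le8n.\tag{8}$$

In particular $e^{2k}\Lambda_ia_i\le8n^{1/3}\le\sqrt n$, so the next step is allowed.

Adding up the errors and using (8),

$$|\mathbb EH(F_0)-\mathbb EH(F_T)|\le112\kappa k^{-1/4}n+\kappa n\sqrt{2\ln n}/Q=0.56\,\varepsilon n+o(n).$$

Given $(W_{1-\tau_j},Y_j)$, the pair $(W_{1-\tau_{j+1}},Y_{j+1})$ is independent of $F_0$. By induction, $F_j=\mathbb E[F_0\mid W_{1-\tau_j},Y_j]$. Set $Y=Y_T$ and $\bar m=\mathbb E[x\mid Y]$. Since $W_0=0$, we have $F_T=\mathbb E[F_0\mid Y]$, and so

$$\mathbb E\|\bar m-F_T\|^2\le\mathbb E\|x-F_0\|^2\le2n/Q.$$

By (4), replacing $(F_0,F_T)$ with $(x,\bar m)$ changes the expected energies by $o(n)$. This proves the second bound in (3). For the first, the chain rule and Theorem 4 give

$$\mathsf I(x;Y)\le\mathsf I(W;Y)\le\sum_{j<T}\tfrac12e^k\Lambda_jn\le n\Lambda_T\le n^{1/3}.$$

Finally, subadditivity of entropy gives $\operatorname{Ent}(\nu)\le\mathsf I(x;Y)+\mathbb E\sum_i\mathsf s(\bar m_i)$. By (2) and (3),

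$$D_{\mathsf{KL}}(\nu\|\mu)\ge\mathbb E\,D_{\mathsf{KL}}(\pi_{\bar m}\|\mu)-\tfrac23\varepsilon n-n^{1/3}\ge\Delta-\varepsilon n.\qquad∎$$

### 3.4 Proof of Lemma 9

At first we treat $\lambda\ge0$ as a deterministic parameter. Write $y_\lambda=\lambda F+B_\lambda$, and let $Z_t=W_{1-\tau-t}$ for $0<t\le\tau$. Let $\mathbb E_t$ and $\operatorname{Cov}_t$ denote conditioning on $(Z_t,Y,y_\lambda)$. Define

$$m=\mathbb E_tF,\qquad v=\frac{\mathbb E_tZ-Z_t}t,\qquad C=\operatorname{Cov}_tF,\qquad\Gamma=\frac{\operatorname{Cov}_t(F,Z)}t,\qquad K=\frac{\operatorname{Cov}_tZ}{t^2}-\frac It,$$

and

$$\mathsf V(t,\lambda)=\mathbb E\operatorname{Tr}C,\qquad\mathsf J(t,\lambda)=\mathbb E\|v\|^2,\qquad\mathsf D(t,\lambda)=\mathbb E\|\Gamma\|_F^2.$$

**Step 1: Integration by parts.** With respect to $\gamma_{1-\tau}\otimes\omega\otimes\mathcal N(0,\lambda I_n)$, the triple $(Z,Y,y_\lambda)$ has density

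$$\ell_\lambda=\ell\cdot\exp\big(\langle y_\lambda,F\rangle-\lambda\|F\|^2/2\big).$$

As a function of $z$, this is positive, bounded and $C^1$. Its score is $\zeta=\nabla\ln\ell_\lambda=\nabla\ln\ell+(\nabla F)^\top B_\lambda$, so $\mathbb E\|\zeta\|^2\le(\Lambda+\lambda)D$.

The conditional density of $Z$ is proportional to $\ell_\lambda(z)\exp(-\|z-Z_t\|^2/2t)$. Apply Gaussian integration by parts to $\ell_\lambda$ and to $F\ell_\lambda$. This is valid almost surely, because $\zeta$ and $\nabla F$ are integrable. We obtain

$$v=\mathbb E_t\zeta,\qquad\Gamma=\mathbb E_t\nabla F+\mathbb E_t\big[(F-m)\zeta^\top\big].\tag{9}$$

In particular,

$$\mathsf J(t,\lambda)\le\mathbb E\|\zeta\|^2\le2\lambda D\qquad\text{for }\lambda\ge\Lambda.\tag{10}$$

**Step 2: Two localization processes.** Fix $t$ and let $\lambda$ vary. Theorem 4 with $U=F$ gives $dm=C\,d\widetilde B_\lambda$ and $dv=\Gamma^\top d\widetilde B_\lambda$. Hence

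$$\partial_\lambda\mathsf V=-\mathbb E\|C\|_F^2,\qquad\partial_\lambda\mathsf J=\mathsf D.\tag{11}$$

Now fix $\lambda$ and put $r=\frac1t-\frac1{1-\tau}$. By the bridge property, $Z_t/t-rZ$ is a standard Brownian motion in the time $r$, independent of $(Z,Y,y_\lambda)$. Theorem 4 with $U=Z$ gives

$$dm=t\,\Gamma\,d\widetilde B_r,\qquad dv=t\,K\,d\widetilde B_r.$$

In the second equation the two drift terms cancel; this is the martingale property of the Föllmer drift [Leh13]. Since $|dr|=dt/t^2$, the function $\mathsf J$ is nonincreasing in $t$, and (10) gives

$$\int_0^\tau\mathbb E\|K\|_F^2\,dt\le2\lambda D\qquad\text{for }\lambda\ge\Lambda.\tag{12}$$

The bounded martingale $m$ converges to $F$ as $t\to0$. Itô's formula, applied to $\|m\|^2$ and to $H(m)$, gives

$$\mathsf V(t,\lambda)=\int_0^t\mathsf D(t',\lambda)\,dt',\qquad\mathbb EH(F)-\mathbb EH(m|_{t=\tau})=\frac12\int_0^\tau\mathbb E\operatorname{Tr}\big(\Gamma^\top\nabla^2H(m)\Gamma\big)\,dt.\tag{13}$$

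**Step 3: Decomposition of $\Gamma$.** Let $\lambda\ge\Lambda$. By (11), $\mathsf V$ is nonincreasing in $\lambda$. Combining (13), (11) and (10),

$$\mathsf V(t,\lambda)\le\frac1\Lambda\int_0^\Lambda\mathsf V(t,\lambda')\,d\lambda'=\frac1\Lambda\int_0^t\big[\mathsf J(t',\Lambda)-\mathsf J(t',0)\big]\,dt'\le2tD.\tag{14}$$

By (9), we have $\Gamma=S_t+L_t+M_t$, where

$$S_t=\mathbb E_tS,\qquad M_t=\mathbb E_tM,\qquad L_t=\mathbb E_tL+\mathbb E_t[(F-m)\zeta^\top].$$

Convexity gives $S_t\in\mathcal S(R,b)$ and $\mathbb E\|M_t\|_F^2\le n/\sqrt k$. The nuclear norm of $(F-m)\zeta^\top$ is $\|F-m\|\,\|\zeta\|$. So (10), (14) and Cauchy–Schwarz give

$$\mathbb E\|L_t\|_*\le D\sqrt{\Lambda\tau}+\sqrt{2tD\cdot2\lambda D}\le3D\sqrt{\lambda\tau}.\tag{15}$$

**Step 4: Averaging over $\lambda$.** From now on $\lambda$ is random, with density $1/(k\lambda)$ on $[\Lambda,\Lambda^+]$, where $\Lambda^+=e^k\Lambda$. Expectations include this choice. From (11), (14) and (12),

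$$\mathbb E\big[\lambda\|C\|_F^2\big]\le\frac{\mathsf V(t,\Lambda)}k\le\frac{2tD}k,\qquad\int_0^\tau\mathbb E\big[\|K\|_F^2/\lambda\big]\,dt\le2D.\tag{16}$$

Let $\overline{\mathsf D}(t)=\mathbb E\|\Gamma\|_F^2$. Using $\mathsf D=\partial_\lambda\mathsf J$ and integrating by parts,

$$\overline{\mathsf D}(t)=\frac1k\left[\frac{\mathsf J(t,\Lambda^+)}{\Lambda^+}+\int_\Lambda^{\Lambda^+}\frac{\mathsf J(t,\lambda)}{\lambda^2}\,d\lambda\right]-\frac{\mathsf J(t,\Lambda)}{k\Lambda}.$$

The bracket is nonincreasing in $t$. By (10), it is at most $2D(1+k)$, and the subtracted term lies in $[0,2D/k]$. Therefore

$$\overline{\mathsf D}(t)\le4D,\qquad\overline{\mathsf D}(\tau)\le\overline{\mathsf D}(t)+2D/k\qquad(0<t\le\tau).\tag{17}$$

**Step 5: The new state.** The density $\ell'$ of $(W_{1-2\tau},Y')$ is the convolution of $\ell_\lambda$ with $\gamma_\tau$. Likewise, $F'\ell'$ is the convolution of $F\ell_\lambda$ with $\gamma_\tau$. So $(Y',F')$ is a state at scale $2\tau$. Differentiating the Gaussian kernel shows that $\nabla F'=\Gamma$ and $\nabla\ln\ell'=v$, both taken at $t=\tau$.

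By (13), $V=\int_0^\tau\overline{\mathsf D}(t)\,dt$. Averaging (17) over $t$ gives

$$\mathbb E\|\nabla F'\|_F^2\le V/\tau+2D/k\le D'.$$

Since $D\le kD'/2$, the bounds (10) and (15) give

$$\mathbb E\|\nabla\ln\ell'\|^2\le ke^k\Lambda D'\le e^{2k}\Lambda D',\qquad\mathbb E\|L_\tau\|_*\le\tfrac32kD'\sqrt{e^k\Lambda\tau}\le D'\sqrt{e^{2k}\Lambda\cdot2\tau}.$$

With the bounds on $S_\tau$ and $M_\tau$ from Step 3, the new state is $(D',e^{2k}\Lambda)$-bounded.

**Step 6: The energy.** Let $\Pi$ project onto the right singular vectors of $L_t$ with singular value above $\theta=(k\lambda\tau)^{-1/2}$. Write $\Pi^\perp=I-\Pi$ and $q=\operatorname{rank}\Pi$. Then $q\le\|L_t\|_*/\theta$ and $\|L_t\Pi^\perp\|_F^2\le\theta\|L_t\|_*$. By (15),

$$\mathbb E[q\mid\lambda]\le3\sqrt k\,\lambda\tau D\le e^{2k}\Lambda\tau D\le\sqrt n,\qquad\mathbb E\|L_t\Pi^\perp\|_F^2\le3D/\sqrt k.\tag{18}$$

We first bound $\Gamma\Pi$. Apply Lemma 5 to $F$ and $\Pi Z/t$ under the conditional law, for which $\Pi$ is fixed:

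$$\|\Gamma\Pi\|_F^2\le\|C\|_F\,\big\|\Pi(I/t+K)\Pi\big\|_F\le\|C\|_F\big(\sqrt q/t+\|K\|_F\big).$$

Now use Cauchy–Schwarz with the weights $\lambda$ and $1/\lambda$, together with (16) and (18):

$$\int_0^\tau\mathbb E\|\Gamma\Pi\|_F^2\,dt\le\int_0^\tau\frac1t\sqrt{\frac{2tD}k\cdot3\sqrt k\,\tau D}\;dt+\sqrt{\frac{\tau^2D}k\cdot2D}\le7k^{-1/4}\tau D.\tag{19}$$

Next, write $\Gamma\Pi^\perp=S_t\Pi^\perp+\Xi$, where $\Xi=(L_t+M_t)\Pi^\perp$. By (18) and $D\ge n$, we have $\mathbb E\|\Xi\|_F^2\le8D/\sqrt k$. Put $A=\nabla^2H(m)$. Splitting the trace along $\Pi$ and $\Pi^\perp$ and using (4),

$$|\operatorname{Tr}(\Gamma^\top A\Gamma)|\le\kappa\|\Gamma\Pi\|_F^2+\kappa\big(2\|\Gamma\|_F\|\Xi\|_F+\|\Xi\|_F^2\big)+|\operatorname{Tr}(\Pi^\perp S_t^\top AS_t)|.$$

The first term is controlled by (19). By (17), the second has expectation at most $20\kappa k^{-1/4}D$. By (5) and (18), the third has expectation at most $2\kappa R^2\sqrt{bn\ln n}$. Substituting these bounds into (13) proves the lemma. ∎

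## 4 The Parallel Time of Sampling from the $p$-Spin Model

We now turn Theorem 6 into lower bounds on depth, and then show that they are tight.

**Theorem 11 (Lower Bound at Every Temperature).** *There are $c,\varepsilon_0>0$ such that, with probability $1-e^{-\Omega(n)}$ over $G$, every sampler with $\operatorname{Inf}(f)\le n^c$ satisfies*

$$d_{\mathsf{TV}}(\nu_f,\mu)\ge1-n^{-c}\qquad\text{and}\qquad W_{2,n}(\nu_f,\mu)\ge\varepsilon_0.$$

*In particular, this holds for unbounded fan-in circuits of size $s$ and depth $d\ge2$ with $(C\ln s)^{d-1}\le n^c$, and for circuits of fan-in two and depth at most $c\log_2n$.*

### 4.1 Product Measures Are Far from the Gibbs Measure

That naive mean-field theory misses an extensive term in spin glasses is the classical insight of Thouless, Anderson and Palmer [TAP77]. We give a direct proof that applies at every temperature.

**Lemma 12 (Mean-Field Gap).** *There is a constant $\delta\in(0,1]$ such that $\Delta\ge\delta n$ with probability $1-e^{-\Omega(n)}$.*

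*Proof.* Assume (4). Assume also that, for all disjoint $\mathcal U,\mathcal V\subseteq[n]$ with $|\mathcal U|\ge n/6$ and $|\mathcal V|\ge n/3$,

$$\sum_{i\in\mathcal U}\ \sum_{J\subseteq\mathcal V,\ |J|=P-1}G_{J\cup\{i\}}^2\ \ge\ \frac12|\mathcal U|\binom{|\mathcal V|}{P-1}.\tag{20}$$

Each sum is chi-square with $\Omega(n^2)$ degrees of freedom. By a union bound over at most $3^n$ pairs, (20) holds with probability $1-e^{-\Omega(n^2)}$.

Let $m$ attain $\Delta$. Since $\mathsf s'=-\operatorname{atanh}$, the point $m$ is interior and $m_i=\tanh\partial_iH(m)$. By (4), at least $3n/4$ coordinates satisfy $|m_i|\le1-2a$, where $a=(1-\tanh2\kappa)/2$. Choose disjoint sets $\mathcal U,\mathcal V$ of such coordinates, each of size $\lceil n/3\rceil$.

We construct a measure $\nu$ that improves on $\pi_m$. Draw $x_{\mathcal V}$ from $\pi_m$, and let $m^x$ be $m$ with its $\mathcal V$-coordinates replaced by $x_{\mathcal V}$. Put $\eta=(\kappa+1/a)^{-1}\le a$. For $i\in\mathcal U$, define

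$$g_i=\partial_iH(m^x)-\partial_iH(m),\qquad w_i=\eta\max(-1,\min(g_i,1)),$$

and set $w_i=0$ otherwise. Then draw the coordinates outside $\mathcal V$ independently with means $m_i+w_i$.

Expand $H(m^x+w)$ and $\mathsf s(m_i+w_i)$ to second order. We have $\mathbb EH(m^x)=H(m)$ and $\mathsf s'(m_i)=-\partial_iH(m)$, and $\mathsf s''\ge-1/a$ on $[-1+a,1-a]$. So (2) and (4) give

$$\Delta\ \ge\ \Delta-D_{\mathsf{KL}}(\nu\|\mu)\ \ge\ \sum_{i\in\mathcal U}\mathbb E\Big[w_ig_i-\frac{w_i^2}{2\eta}\Big]\ \ge\ \frac\eta2\sum_{i\in\mathcal U}\mathbb E\min(g_i^2,1).$$

Expand $g_i$ in the orthogonal basis $\prod_{j\in J}(x_j-m_j)$ and keep the terms of degree $P-1$. This gives

$$\mathbb Eg_i^2\ge\frac{a^{P-1}\beta_P^2}{n^{P-1}}\sum_{J\subseteq\mathcal V,\ |J|=P-1}G_{J\cup\{i\}}^2.$$

By (20), the last sum is below $\frac12\binom{|\mathcal V|}{P-1}$ for fewer than $n/6$ indices $i$. So at least $n/6$ indices have $\mathbb Eg_i^2=\Omega(1)$. Hypercontractivity for polynomials in biased bits [O'D14, Theorem 10.21] gives $\mathbb Eg_i^4\le(9/a)^P(\mathbb Eg_i^2)^2$. By the Paley–Zygmund inequality, each of these indices has $\mathbb E\min(g_i^2,1)=\Omega(1)$. ∎

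### 4.2 Proof of Theorem 11

Apply Theorem 6 with $\varepsilon=\delta/2$. By Lemma 12, every probability measure $\nu\le n^c\nu_f$ satisfies

$$D_{\mathsf{KL}}(\nu\|\mu)\ge\delta n/2.\tag{21}$$

**Total variation.** Suppose that $\alpha=1-d_{\mathsf{TV}}(\nu_f,\mu)\ge n^{-c}$. Then $\nu=\min(\nu_f,\mu)/\alpha$ is a probability measure with $\nu\le n^c\nu_f$ and $\nu\le n^c\mu$. The second inequality gives $D_{\mathsf{KL}}(\nu\|\mu)\le c\ln n$, which contradicts (21).

**Wasserstein distance.** Suppose that $w=W_{2,n}(\nu_f,\mu)\le1$, and take an optimal coupling $(x,x')$. By (4), $|\mathbb EH(x)-\mathbb EH(x')|\le\kappa wn$. The entropies of $x$ and $x'$ differ by at most the entropy of $(x_ix_i')_{i\le n}$. By subadditivity and concavity, this is at most $n\,\mathsf s(1-w^2/2)$. Now (2) and (21) give

$$\kappa w+\mathsf s(1-w^2/2)\ge\delta/2.$$

The left side tends to $0$ with $w$, so $w\ge\varepsilon_0$ for a constant $\varepsilon_0>0$. The statements about circuits follow from Section 2.2. ∎

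### 4.3 A Matching Low-Accuracy Sampler

**Theorem 13 (Upper Bound at High Temperature).** *Let $h=0$. Suppose that either $P=2$ and $2\beta_2^2<1$, or $(\beta_p)$ is a sufficiently small multiple of a fixed vector. For every fixed $\varepsilon>0$, with probability $1-o(1)$ there is a sampler with $W_{2,n}(\nu_f,\mu)\le\varepsilon$ that has polynomial-size circuits of each of the following kinds:*

- *unbounded fan-in and depth $O(\log n/\log\log n)$;*
- *fan-in two and depth $O(\log n)$;*
- *majority gates allowed and depth $O(1)$.*

*Proof.* Let $\widetilde H(x)=\sum_p\beta_pn^{-(p-1)/2}\langle\widetilde G^{(p)},x^{\otimes p}\rangle$, where the tensors have independent standard Gaussian entries. Let $\widetilde\mu$ be its Gibbs measure. We use the following result of [EMS22, Cel24, EMS25]. Under our assumptions, ASL can be run with step sizes and iteration counts independent of $n$ so that, with probability $1-o(1)$, its output is within $\varepsilon/2$ of $\widetilde\mu$ in $W_{2,n}$.

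We can couple the two models so that the terms of $\widetilde H$ with distinct indices sum to $H$. If $P=2$, then $\widetilde\mu=\mu$. In general, $\widetilde H(x)-H(x)$ is a centered Gaussian of variance $O(1)$ for each $x$. With high probability its maximum modulus on the cube is $O(\sqrt n)$, so $D_{\mathsf{KL}}(\widetilde\mu\|\mu)=O(\sqrt n)$. At high temperature, $\mu$ satisfies the transport inequality $W_1(\cdot,\mu)^2\le O(n)\,D_{\mathsf{KL}}(\cdot\|\mu)$ for the Hamming metric [AJK+24]. Hence $W_{2,n}(\widetilde\mu,\mu)=o(1)$. We build the coefficients of $\widetilde H$ into the circuit.

ASL performs a constant number of operations. Each one draws a Gaussian vector, applies $\tanh$ coordinatewise, or evaluates polynomials of bounded degree with polynomially bounded coefficients. It ends by drawing independent signs with given means. The operations are $\operatorname{poly}(n)$-Lipschitz on polynomially bounded inputs. Keeping $O(\log n)$ bits per number therefore changes the output law by $o(1)$ in total variation.

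At this precision, Gaussian sampling, $\tanh$, products of boundedly many numbers and the final rounding are functions of $O(\log n)$ bits. They have depth-two circuits of polynomial size. The only remaining operation is the addition of polynomially many numbers, which has polynomial-size circuits of each of the three stated kinds [CSV84]. ∎

Theorems 11 and 13 together prove Theorem 2.

## References

- [ADH26] N. Anari, A. Das, A. Haqi. Parallel sampling from the Ising $p$-spin model. arXiv:2607.12348.
- [AG26] O. Al-Ghattas, D. Gamarnik. Circuit complexity lower bounds for quantum spin glasses. arXiv:2607.14384.
- [AGR24] N. Anari, R. Gao, A. Rubinstein. Parallel sampling via counting. STOC 2024.
- [AJK+24] N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. SODA 2024.
- [AL93] M. Ajtai, N. Linial. The influence of large coalitions. *Combinatorica*, 1993.
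- [BIL12] C. Beck, R. Impagliazzo, S. Lovett. Large deviation bounds for decision trees and sampling lower bounds for AC0-circuits. FOCS 2012.
- [Bop97] R. Boppana. The average sensitivity of bounded-depth circuits. *Inform. Process. Lett.*, 1997.
- [Cel24] M. Celentano. Sudakov–Fernique post-AMP, and a new proof of the local convexity of the TAP free energy. *Ann. Probab.*, 2024.
- [CLYZ25] X. Chen, H. Liu, Y. Yin, X. Zhang. Efficient parallel Ising samplers via localization schemes. arXiv:2505.05185.
- [CSV84] A. Chandra, L. Stockmeyer, U. Vishkin. Constant depth reducibility. *SIAM J. Comput.*, 1984.
- [DHMR26] H. Du, B. Huang, S. Mohanty, A. Rajaraman. Sampling from the Sherrington–Kirkpatrick model up to criticality. arXiv:2610.17717.
- [Dog26] E. Dogariu. Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849.
- [EG24] A. El Alaoui, D. Gamarnik. Hardness of sampling solutions from the symmetric binary perceptron. arXiv:2407.16627.
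- [Eld13] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
- [Eld20] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 2020.
- [EM22] A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory*, 2022.
- [EMS22] A. El Alaoui, A. Montanari, M. Sellke. Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. FOCS 2022.
- [EMS25] A. El Alaoui, A. Montanari, M. Sellke. Sampling from mean-field Gibbs measures via diffusion processes. *Probab. Math. Phys.*, 2025.
- [FYYZ26] W. Feng, X. Yang, Y. Yu, Y. Zhang. Learning $\mathsf{AC}^0$ under locally sampleable graphical models. arXiv:2607.08303.
- [GJW21] D. Gamarnik, A. Jagannath, A. Wein. Circuit lower bounds for the $p$-spin optimization problem. arXiv:2109.01342.
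- [Gor85] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.
- [KMS12] N. Keller, E. Mossel, A. Sen. Geometric influences. *Ann. Probab.*, 2012.
- [KW26] Y. Kou, Y. Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166.
- [Lee23] H. Lee. Parallelising Glauber dynamics. arXiv:2307.07131.
- [Leh13] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. Henri Poincaré Probab. Stat.*, 2013.
- [LS01] R. Liptser, A. Shiryaev. *Statistics of Random Processes I*. Springer, 2001.
- [LSS26] H. Lee, J. S. Sandhu, J. Shi. Potential Hessian Ascent IV: Sampling the Sherrington–Kirkpatrick model at $\beta<1$. arXiv:2609.30590.
- [LV12] S. Lovett, E. Viola. Bounded-depth circuits cannot sample good codes. *Comput. Complexity*, 2012.
- [MMS20] A. Moitra, E. Mossel, C. Sandon. Parallels between phase transitions and circuit complexity? COLT 2020.
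- [Mon08] A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommun.*, 2008.
- [O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [RT12] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.
- [SV84] L. Stockmeyer, U. Vishkin. Simulation of parallel random access machines by circuits. *SIAM J. Comput.*, 1984.
- [TAP77] D. Thouless, P. Anderson, R. Palmer. Solution of "Solvable model of a spin glass". *Philos. Mag.*, 1977.
- [Vio12] E. Viola. The complexity of distributions. *SIAM J. Comput.*, 2012.
- [Vio14] E. Viola. Extractors for circuit sources. *SIAM J. Comput.*, 2014.
- [Wan26] S. Wang. Optimal mixing of Glauber dynamics for the Sherrington–Kirkpatrick model at $\beta<1/2$. arXiv:2608.22159.
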